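\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[top=38truemm,bottom=38truemm,left=30truemm,right=30truemm]{geometry}
\usepackage{mathtools,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{What does the Pareto principle require of variational Bewley preferences with diverse tastes? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider individuals and a planner with variational Bewley preferences, finitely many states, a Euclidean outcome space, and linearly independent individual tastes. \citet{nakamura} proved that the Pareto principle makes the planner a weighted utilitarian whose perception function is at least the maximum of the weighted individual perception functions. This paper gives a short direct proof that invokes neither a separation theorem nor an aggregation theorem. We write down the weights explicitly and apply the Pareto principle to an act built from a quadratically penalized minimization. The same argument replaces the maximum by the sum, and the resulting condition is sufficient as well as necessary.
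\end{abstract}

\section{Introduction}

The Pareto principle asks a planner to accept every comparison on which the individuals agree. When all agents are expected utility maximizers and probabilities are given, it leads to weighted utilitarianism \citep{harsanyi}. When probabilities are subjective, it also restricts beliefs, and individuals who differ in both tastes and beliefs generally cannot all be given weight \citep{hylland,mongin}.

Allowing incomplete preferences eases this conflict only in part. \citet{danan} considered the multiprior preferences of \citet{bewley} and showed that, if tastes are diverse, each of the planner's priors must be a prior of every individual with a positive weight. \citet{nakamura} extended this conclusion to the variational Bewley preferences of \citet{faro}. Such a preference is described by a utility function $u$ and a perception function $c$, which measures the implausibility of each prior. An act $f$ is weakly preferred to an act $g$ when
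\begin{equation*}
    \E_p[u(f)] + c(p) \geq \E_p[u(g)] \quad \text{for every prior } p.
\end{equation*}
Nakamura's main theorem assumes finitely many states, a Euclidean outcome space, and diverse tastes. It states that a Paretian planner's utility function is, up to a constant, a sum $\sum_i \alpha_i u_i$ with nonnegative weights, and that the planner's perception function satisfies $c_0 \geq \max_i \alpha_i c_i$. Hence the individuals who receive positive weights must share a most plausible prior.

This paper gives a simpler proof of that theorem under the same assumptions. The only earlier proof we know is Nakamura's. It obtains the weights from the aggregation theorem of \citet{demeyer}, and it obtains the bound by contradiction, separating a point from an enlarged epigraph and then excluding a vertical hyperplane. Our proof has none of these steps. The weight $\alpha_i$ is the planner's valuation of one unit of utility given to $i$ alone. For the bound at a prior $p$, we let $q_i$ minimize $c_i(\cdot)+\frac{k}{2}\|\cdot-p\|^2$. One application of the Pareto principle yields
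\begin{equation*}
    c_0(p) \geq \sum_{i} \alpha_i \big[ c_i(q_i) + k\|p-q_i\|^2 \big],
\end{equation*}
and we let $k\to\infty$. The only existence theorem used is that a lower semicontinuous function attains its minimum on a compact set.

The argument treats all individuals at once, so it delivers the stronger bound $c_0\geq\sum_i\alpha_ic_i$. The converse of Nakamura's theorem is false, but with the sum in place of the maximum it becomes true. To our knowledge, this characterization has not been stated before.

The ingredients of the proof have earlier sources. The idea of turning an affine function below $c_i$ into an act, using outcomes that matter only to $i$, comes from Nakamura's proof. The duality between perception functions and such affine functions underlies the models of \citet{mmr} and \citet{faro}. The minimizer $q_i$ is a proximal point in the sense of \citet{moreau}; its first-order condition, which we derive in full, is classical \citep[Chapter 12]{bauschke}. Our computation of the weights is the familiar linear algebra behind Harsanyi's theorem (cf.~\citealp{coulhon,weymark}). For related aggregation problems, see \citet{dongxuan} on agents with a common utility function and \citet{kurata} on a dual Pareto principle.

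Section 2 describes the model. Section 3 states the theorem, draws two corollaries, and gives the proof. Section 4 compares the proof and the bound with the earlier ones, and Section 5 concludes.

\section{Setup}

The model is that of \citet{nakamura}. The individuals are the members of $N=\{1,\dots,n\}$, where $n\geq 2$, and agent $0$ is the planner. There is a finite state space $S$, and the outcome space $X$ is a finite-dimensional Euclidean space with origin $\mathbf{0}$. The set of acts is $\mathcal{F}=X^S$, and each outcome is identified with the corresponding constant act.

We regard the set $\Delta(S)$ of priors as a subset of $\R^S$ with the Euclidean inner product and norm. The prior concentrated on state $s$ is $\delta_s$. For $u:X\to\R$, we write $\E_p[u(f)]=\sum_{s\in S}p(s)u(f(s))$. We use the convention $0\cdot(+\infty)=0$.

\begin{definition}[\citealp{faro}]
A \textit{perception function} is a convex, lower semicontinuous function $c:\Delta(S)\to[0,+\infty]$ whose minimum is $0$. Given such a function and an unbounded affine $u:X\to\R$, the \textit{variational Bewley preference} $(u,c)$ is the relation on $\mathcal{F}$ defined by
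\begin{equation*}
    f\succsim g \iff \Big[\, \E_p[u(f)]+c(p)\geq \E_p[u(g)] \quad \text{for all } p\in\Delta(S) \,\Big].
\end{equation*}
\end{definition}

Because $\min c=0$, outcomes are ranked by $u$: we have $x\succsim y$ if and only if $u(x)\geq u(y)$. A \textit{Bewley preference} is the special case in which $c$ takes no values other than $0$ and $+\infty$; its set of priors is $c^{-1}(0)$.

Agent $i$'s preference is denoted by $\succsim_i$, with strict part $\succ_i$ and symmetric part $\sim_i$. Tastes are diverse in the following sense.

\begin{assumption}[Preference Diversity]
Each individual $i\in N$ has a pair of outcomes $\bar{x}^i\succ_i\underline{x}^i$ between which every other individual is indifferent.
\end{assumption}

\section{Results}

The planner is subject to one axiom.

\begin{description}
    \item[Standard Pareto.] The planner has $f\succsim_0 g$ whenever $f\succsim_i g$ for every $i\in N$.
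\end{description}

We prove Nakamura's theorem in the following sharper form.

\begin{theorem}\label{thm:main}
Let each agent $i\in N\cup\{0\}$ have a variational Bewley preference $(u_i,c_i)$, and assume Preference Diversity. Standard Pareto holds if and only if, for some $(\alpha,\beta)\in\R^n_+\times\R$,
\begin{equation}\label{eq:main}
    u_0=\sum_{i\in N}\alpha_iu_i+\beta
    \quad\text{and}\quad
    c_0(p)\geq\sum_{i\in N}\alpha_ic_i(p)\quad\text{for all }p\in\Delta(S).
\end{equation}
\end{theorem}

We first record two consequences. A sum of nonnegative terms is at least its largest term, so the only-if part contains the whole of the earlier theorem.

\begin{corollary}[{\citealp[Theorem 1]{nakamura}}]\label{cor:max}
Under the assumptions of Theorem \ref{thm:main}, Standard Pareto implies that, for some $(\alpha,\beta)\in\R^n_+\times\R$,
\begin{equation*}
    u_0=\sum_{i\in N}\alpha_iu_i+\beta
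    \quad\text{and}\quad
    c_0(p)\geq\max_{i\in N}\alpha_ic_i(p)\quad\text{for all }p\in\Delta(S).
\end{equation*}
\end{corollary}

Evaluating either bound at the zeros of $c_0$ gives the impossibility result.

\begin{corollary}[{\citealp[Corollary 1]{nakamura}}]\label{cor:zero}
Under the assumptions of Theorem \ref{thm:main}, Standard Pareto implies that, for some $(\alpha,\beta)\in\R^n_+\times\R$,
\begin{equation*}
    u_0=\sum_{i\in N}\alpha_iu_i+\beta
    \quad\text{and}\quad
    c_0^{-1}(0)\subseteq c_i^{-1}(0)\quad\text{whenever }\alpha_i>0.
\end{equation*}
\end{corollary}

Since $c_0$ has a zero, all weights can be positive only if some prior is most plausible for everyone. We now prove the theorem. Its first two steps are all that the corollaries need.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Adding constants to the utility functions affects only $\beta$, so we take $u_0,\dots,u_n$ to be linear. Assume Standard Pareto.

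\medskip
\textit{Step 1: Tastes.}
For $i\in N$, put
\begin{equation*}
    e_i=\frac{\bar{x}^i-\underline{x}^i}{u_i(\bar{x}^i)-u_i(\underline{x}^i)}
    \quad\text{and}\quad
    \alpha_i=u_0(e_i).
\end{equation*}
Then $u_i(e_i)=1$, and $u_j(e_i)=0$ for $j\in N\setminus\{i\}$. Every individual weakly prefers $e_i$ to $\mathbf{0}$, so $\alpha_i\geq0$. Every individual is indifferent between an outcome $x$ and $\sum_{i\in N}u_i(x)e_i$. The planner is therefore indifferent too, which means that $u_0(x)=\sum_{i\in N}\alpha_iu_i(x)$.

\medskip
\textit{Step 2: Perceptions.}
Fix $p\in\Delta(S)$. We may assume that $c_0(p)<+\infty$. For a positive integer $k$ and each $i\in N$, let $q_i=q_i(k)$ minimize the lower semicontinuous function
\begin{equation*}
    r\mapsto c_i(r)+\frac{k}{2}\|r-p\|^2
\end{equation*}
on the compact set $\Delta(S)$. Since $c_i$ is finite somewhere, $c_i(q_i)$ is finite. For $r\in\Delta(S)$ and $t\in(0,1)$, comparing $q_i$ with $q_i+t(r-q_i)$ and using the convexity of $c_i$ gives
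\begin{equation*}
    0\leq t\big[c_i(r)-c_i(q_i)\big]+tk\,(q_i-p)\cdot(r-q_i)+\frac{t^2k}{2}\|r-q_i\|^2 .
\end{equation*}
Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:minorant}
    c_i(r)\geq c_i(q_i)+k\,(p-q_i)\cdot(r-q_i)\eqqcolon\ell_i(r)
    \quad\text{for all }r\in\Delta(S).
\end{equation}

Define an act by $g(s)=\sum_{i\in N}\ell_i(\delta_s)e_i$. As $\ell_i$ is affine, $\E_r[u_i(g)]=\ell_i(r)$, so \eqref{eq:minorant} says that $\mathbf{0}\succsim_i g$ for each $i\in N$. Hence $\mathbf{0}\succsim_0 g$, and the planner's inequality at $p$ reads
\begin{equation}\label{eq:key}
    c_0(p)\geq\E_p[u_0(g)]=\sum_{i\in N}\alpha_i\ell_i(p)
    =\sum_{i\in N}\alpha_i\big[c_i(q_i)+k\|p-q_i\|^2\big].
\end{equation}
Now let $k\to\infty$. If $\alpha_i>0$, then \eqref{eq:key} gives $\|p-q_i\|^2\leq c_0(p)/(\alpha_ik)\to0$, so $\liminf_k c_i(q_i)\geq c_i(p)$ by lower semicontinuity. Dropping the squared norms from \eqref{eq:key}, we conclude that $c_0(p)\geq\sum_{i\in N}\alpha_ic_i(p)$.

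\medskip
\textit{Step 3: The converse.}
Assume \eqref{eq:main} instead, and let $f\succsim_i g$ for every $i\in N$. For every $p\in\Delta(S)$,
\begin{equation*}
    \E_p[u_0(g)]-\E_p[u_0(f)]
    =\sum_{i\in N}\alpha_i\big(\E_p[u_i(g)]-\E_p[u_i(f)]\big)
    \leq\sum_{i\in N}\alpha_ic_i(p)\leq c_0(p).
\end{equation*}
Thus $f\succsim_0 g$.
\end{proof}

\begin{remark}[Bounded outcome sets]
Corollary \ref{cor:zero} does not need the limit in $k$. If $c_0(p)=0$ and $\alpha_i>0$, then \eqref{eq:key} with $k=1$ already gives $q_i=p$ and $c_i(p)=0$.

That corollary also remains valid when $X$ is any convex subset of a Euclidean space and the affine functions $u_i$ are merely nonconstant. Extend the $u_i$ affinely to the ambient space, place the origin at the average of the $2n$ outcomes $\bar{x}^i,\underline{x}^i$, and normalize the $u_i$ to be linear. Then $X$ contains every linear combination of the $e_i$ with sufficiently small coefficients. Each comparison in Steps 1 and 2 can therefore be made inside $X$ after multiplying both sides by a small $\varepsilon\in(0,1]$. Step 1 reaches the same conclusion by linearity. In Step 2, we have $\varepsilon\ell_i\leq\varepsilon c_i\leq c_i$, so \eqref{eq:key} holds with its right-hand side multiplied by $\varepsilon$. This suffices when $c_0(p)=0$. For Bewley preferences, we recover the necessity part of Theorem 1 of \citet{danan}.
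\end{remark}

\section{Discussion}

This section explains what the proof saves and how the two bounds are related.

\subsection{Comparison with the Earlier Proof}

For tastes, \citet{nakamura} relies on the theorem of \citet{demeyer}, which produces nonnegative weights even when tastes are linearly dependent. Under Preference Diversity, that generality is unnecessary, because the weights can be read off as $u_0(e_i)$.

For perceptions, the earlier proof supposes that $c_0(p)<\alpha_ic_i(p)$ and seeks a hyperplane separating $(p,c_0(p))$ from the epigraph of $\alpha_ic_i$. When $c_i(p)=+\infty$, such a hyperplane may be vertical, and then it is not the graph of an affine function. The proof therefore adds a vertical half-line to the epigraph and takes the closed convex hull. One must then check that the point stays outside this larger set, apply the separation theorem, determine the sign of the last coefficient, and normalize.

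In Step 2, the affine function $\ell_i$ is given by a formula. There is no auxiliary set, and no coefficient whose sign must be determined. Priors on the boundary of $\Delta(S)$ and priors with $c_i(p)=+\infty$ need no separate treatment. Even the convergence $q_i\to p$ needs no argument of its own, because it is supplied by the Pareto inequality \eqref{eq:key}.

Step 2 could be abbreviated by quoting the fact that a perception function is the supremum of the affine functions below it \citep[Theorem 12.1]{rockafellar}. This would only move the work into the citation, and the fact is itself a special case of Corollary \ref{cor:max}. Indeed, let $c$ be a perception function and let $\hat c$ be that supremum. Then $\hat c$ is convex and lower semicontinuous with $0\leq\hat c\leq c$, so it is a perception function. The same affine functions lie below $c$ and $\hat c$, so $(u,c)$ and $(u,\hat c)$ are the same preference for every $u$. Take $X=\R^n$, let $u_i(x)=x_i$ and $c_i=c$ for $i\in N$, and let $(u_0,c_0)=(u_1,\hat c)$. Preference Diversity holds, and Standard Pareto holds because $\succsim_0$ equals $\succsim_1$. Corollary \ref{cor:max} gives $\alpha_1=1$ and hence $\hat c=c$. Every proof of Corollary \ref{cor:max} thus establishes this fact, and in ours the penalized minimization does so.

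\subsection{The Maximum and the Sum}

Example 1 of \citet{nakamura} shows that the conclusion of Corollary \ref{cor:max} does not imply Standard Pareto. It has two individuals with the same finite, nonzero perception function $c$, the weights $\alpha_1=\alpha_2=\frac12$, and $c_0=\frac12c$. Theorem \ref{thm:main} locates the failure: with these weights, Standard Pareto holds exactly when $c_0\geq c$. Each individual tolerates an expected loss of up to $c_i(p)$ under the prior $p$. With diverse tastes, all of them can bear such losses in the same comparison, so the planner must tolerate the weighted total.

Propositions 1 and 2 of that paper establish a converse when the planner, or else every individual, has a Bewley preference. Both follow from Theorem \ref{thm:main}, because the two bounds are equivalent in these cases. If $c_0$ takes only the values $0$ and $+\infty$, each bound says that every $\alpha_ic_i$ vanishes wherever $c_0$ does. If every individual $c_i$ takes only these values, the sum equals the maximum. In general, the bound by the maximum corresponds to a weaker axiom, called Dominance Pareto in Proposition 3 of that paper.

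\section{Concluding Remarks}

We have derived the main theorem of \citet{nakamura} from explicit weights and one family of unanimous comparisons. Under that theorem's assumptions, the same comparisons give the exact restriction that Standard Pareto places on the planner. Both steps use Preference Diversity, which allows an act to prescribe each individual's utility separately, and we make no claim about profiles that violate it. Nor do we address Nakamura's question of whether a reasonable weakening of Standard Pareto leads to a possibility result.

\end{document}
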